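\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\ots}{ots}
\DeclareMathOperator{\iso}{iso}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\exc}{exc}

\title{\large Sharp Uniform Bounds for Off-Training-Set Error\\ and the Minimax Rate of Learning on Unseen Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The off-training-set error of a classifier is its error conditional on the test input being new. Vapnik--Chervonenkis (VC) bounds do not control it, and the known correction to those bounds is useful only when almost every test input is new. We treat the general case, in which the probability $M$ of a new input is arbitrary. We also allow any symmetric notion of near-duplicate in the definition of ``new''.

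For classes of VC dimension $d$, we show that the minimax excess off-training-set error with $n$ examples and confidence $1-\delta$ is
\[
\min\Big\{1,\ \sqrt{\frac{(d+\ln(1/\delta))\ln(e/M)}{nM}}\Big\}
\]
up to universal constants. The rate is attained by minimizing the error on the training examples that have no near-duplicate, and it comes with a certificate computed from the sample. The logarithm is necessary already for exact duplicates. Ordinary empirical risk minimization can have constant excess error, with or without deduplication.
\end{abstract}

\section{Introduction}
We study how well a classifier can be evaluated, and learned, on inputs that are absent from its training set. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent draws from a distribution $P$ on $\cX\times\{0,1\}$. Let $\sim$ be a symmetric relation that says when two inputs count as the same. The classical choice is equality. The choice ``within distance $r$'' describes test sets that have been purged of near-duplicates \citep{BD20}. Write $U=\{x: x\not\sim X_i\text{ for all }i\}$ for the unseen region and $M=P(X\in U)$ for the missing mass. The off-training-set error of a classifier $h$ is
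\begin{equation}
\ots(h)=P\big(h(X)\ne Y\mid X\in U\big).
\end{equation}
For a class $\cH$ of VC dimension $d$, we want an estimate $\widehat{\ots}$ and a classifier $\hat h$ such that, with high probability,
\begin{equation}\label{eq:goal}
\sup_{h\in\cH}|\ots(h)-\widehat{\ots}(h)|\le\epsilon,
\qquad
\ots(\hat h)-\inf_{h\in\cH}\ots(h)\le\epsilon .
\end{equation}
Nothing is assumed about $P$. For the ordinary error $\err(h)=P(h(X)\ne Y)$, the best $\epsilon$ has order $\sqrt{d/n}$. We determine the best $\epsilon$ in (\ref{eq:goal}).

\paragraph{The Obstacle and Its Resolution}
The question goes back to \citet{W96}. He stated the no-free-lunch theorems for off-training-set error and stressed that VC bounds concern a different quantity. \citet{RGMT05} gave a partial answer, which to our knowledge is still the best one. They showed that $|\ots(h)-\err(h)|\le 1-M$, and they bounded $1-M$ using the number of repetitions in the sample. This restores VC theory when $M$ is close to one. For smaller $M$ the two errors can differ by a constant, so no comparison with $\err$ can give (\ref{eq:goal}).

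Much more is known about the single number $M$. When $\sim$ is equality, it is concentrated \citep{MO03} and is well estimated by the fraction of inputs seen once \citep{G53,MS00}. There are variance-sensitive versions of these facts \citep{BBO17} and a version for the unseen part of a fixed set \citep{BEG13}. These analyses rest on the occupancy counts of disjoint bins, which a general relation does not have. Indeed, \citet{M22} showed that in a metric space the variance of $M$ can be close to $1/4$, because one rare input can be near all the others. The Good--Turing estimate still has additive error $O(n^{-1/2})$ there; see also \citet{Y26}. For (\ref{eq:goal}), however, we need an error that is small relative to the \emph{realized} value of $M$, and we need it uniformly over $\cH$.

We prove such a bound for the error rate on the \emph{isolated} examples, those that are similar to no other training example. Using words seen once as proxies for unseen words is an old practice in computational linguistics \citep{BS96}. We show that this practice is minimax optimal, and that the problem behaves like ordinary agnostic learning with
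\[
\frac{nM}{\ln(e/M)}
\]
examples. The constants depend neither on the relation nor on the dimension of the input space.

The proof has three ideas. First, the estimation error is an exact average of holdout errors with alternating weights, to which standard empirical process bounds apply. Second, the variance of these holdout errors is comparable to $M$ if every neighborhood has small probability. Third, half of the sample almost enforces that condition: after a small exceptional set is removed, the region it leaves unseen has only small neighborhoods.

Section \ref{sec:defs} fixes notation and Section \ref{sec:tools} develops these three tools. Section \ref{sec:main} states the results. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds. Section \ref{sec:compare} compares them with earlier bounds, and Section \ref{sec:future} lists what remains open. The standard results that we use are stated in Appendix \ref{app:standard}.

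\section{Definitions and Preliminaries}\label{sec:defs}
A \emph{similarity} is a measurable symmetric relation $\sim$ on $\cX$. The neighborhood of $x$ is $B(x)=\{x':x'\sim x\}$. For $E\subseteq\cX$ we write $P(E)$ for $P(X\in E)$, and we put $Z_i=(X_i,Y_i)$. The symbols $\Prob$ and $\E$ refer to the sample and any auxiliary randomness. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$.

Example $i$ is \emph{isolated} if $X_i\not\sim X_j$ for all $j\ne i$. Let $\Phi$ be the number of isolated examples, and define
\[
\iso(h)=\frac1\Phi\sum_{i\text{ isolated}}\one\{h(X_i)\ne Y_i\},
\qquad
\exc(h)=\ots(h)-\inf_{h'\in\cH}\ots(h').
\]
We set $\iso=0$ if $\Phi=0$ and $\ots=0$ if $M=0$. A \emph{learner} maps the sample to a classifier. It may be randomized, and its output need not lie in $\cH$. To avoid questions of measurability, all classes are countable.

It is convenient to work without normalization. For a function $f$ with values in $[0,1]$, let
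\[
G(f)=\sum_{i\text{ isolated}}f(Z_i),
\qquad
R(f)=\int f(x,y)\one\{x\in U\}\,dP(x,y).
\]
Thus $G(1)=\Phi$ and $R(1)=M$. A class $\cF$ of such functions has \emph{complexity at most $D$} if, for all points $z_1,\dots,z_k$, all reals $a_1,\dots,a_k$, and independent uniform signs $\varepsilon_i$,
\begin{equation}\label{eq:complexity}
\E\sup_{f\in\cF}\Big|\sum_i\varepsilon_ia_if(z_i)\Big|\le\Big(D\sum_ia_i^2\Big)^{1/2}.
\end{equation}
Binary classes of VC dimension $d\ge1$ have complexity $O(d)$ by Theorem \ref{thm:vc}.

Finally, let $\psi(x)=x\ln(e/x)$ on $[0,1]$ and $\psi(x)=1$ for $x\ge1$. This function is concave and nondecreasing with $\psi(0)=0$, so it is subadditive. It also satisfies
\begin{equation}\label{eq:psi}
\psi(x)\ge\min\{x,1\},\qquad \psi(cx)\le c\psi(x)\ \ (c\ge1),\qquad s\psi(x)\le\psi(sx)\ \ (0\le s\le1).
\end{equation}

\section{Extrapolation, Small Neighborhoods and Thresholding}\label{sec:tools}
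In this section the sample size is $N$, the number $D\ge1$ is an integer, $\cF$ has complexity at most $D$, and $A\subseteq\cX$ is a fixed measurable set. Let $K(x)$ be the number of sample inputs similar to $x$. Define
\[
\Gamma_A=\sup_{f\in\cF}\big|G(f\one_A)-N R(f\one_A)\big|,
\qquad
F_q=\int_Aq^{K(x)}\,dP(x)\quad(0\le q\le1),
\]
with $0^0=1$. Then $F_0=P(A\cap U)$ and
\begin{equation}\label{eq:meanF}
\E F_q=\int_A\big(1-(1-q)P(B(x))\big)^N\,dP(x).
\end{equation}

\subsection{Isolated Examples as an Average of Holdout Sets}
The alternating weights below are those of \citet{GT56}. Averaging over splits inside an exponential moment is a device of \citet{H63}.

\begin{lemma}\label{lem:extra}{\bf [Extrapolation]}
Fix $\eta\in(0,1]$ and $q\in(0,1/2]$. With probability at least $1-e^{-D}$,
\[
\Gamma_A\le 7\eta NF_q+\frac{16D}{\eta q}.
\]
\end{lemma}
\begin{proof}
Let $I$ contain each index independently with probability $p=q/(1+q)$, independently of the sample. Write $\E_I$ for expectation over $I$ alone. Define
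\[
g_I(x)=\one_A(x)\,(-q)^{\#\{j\notin I:\,X_j\sim x\}},
\qquad
\sigma_I^2=\int g_I^2\,dP,
\]
\[
T_I=\sup_{f\in\cF}\Big|\sum_{i\in I}\Big(f(Z_i)g_I(X_i)-\int fg_I\,dP\Big)\Big|.
\]
Each sample neighbor of $x$ contributes an independent factor to $g_I(x)$. That factor has mean $p-(1-p)q=0$ and second moment $p+(1-p)q^2=q$. Let $K_i(x)$ count the sample neighbors of $x$ other than example $i$. Then, for every $x$,
\begin{equation}\label{eq:moments}
\E_I[\one\{i\in I\}g_I(x)]=p\one_A(x)\one\{K_i(x)=0\},
\qquad
\E_I[\one\{i\in I\}g_I(x)^2]=p\one_A(x)q^{K_i(x)}.
\end{equation}
Example $i$ is isolated exactly when $K_i(X_i)=0$. Also, $\sum_i\one\{K_i=0\}=N\one\{K=0\}+\one\{K=1\}$. Hence the sum inside $T_I$ has $\E_I$-mean
\[
p\Big(G(f\one_A)-NR(f\one_A)-\int f\one_A\one\{K=1\}\,dP\Big).
\]
The last integral lies in $[0,1]$. Moreover, $\sum_iq^{K_i}=(N-K)q^K+Kq^{K-1}\le Nq^K+1$, because $q\le1/2$. We obtain
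\begin{equation}\label{eq:average}
\Gamma_A\le1+\frac{\E_IT_I}{p},
\qquad
\E_I\big[|I|\sigma_I^2\big]\le p(NF_q+1).
\end{equation}

Now condition on $I$ and on the examples outside $I$, and write $\E'$ for the conditional expectation. The function $g_I$ is then fixed with $|g_I|\le1$, and the examples in $I$ are independent draws from $P$. Symmetrization and (\ref{eq:complexity}) give
\begin{equation}\label{eq:symm}
\E'T_I\le2\sqrt{D|I|\sigma_I^2}.
\end{equation}
Apply Theorem \ref{thm:bousquet} to the functions $\pm(fg_I-\int fg_I\,dP)/2$ with $\lambda=2\eta$. Since $e^\lambda-\lambda-1\le1.1\lambda^2$ on $[0,2]$,
\[
\ln\E'e^{\eta T_I}\le\eta\E'T_I+4.4\eta^2\big(\E'T_I+|I|\sigma_I^2/4\big)\le7\big(D+\eta^2|I|\sigma_I^2\big).
\]
Thus $\E\exp(\eta T_I-7D-7\eta^2|I|\sigma_I^2)\le1$. By Jensen's inequality, this remains true when $\E_I$ is applied to the exponent. Markov's inequality and (\ref{eq:average}) show that, with probability at least $1-e^{-D}$,
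\[
\Gamma_A\le1+\frac{8D}{\eta p}+7\eta(NF_q+1).
\]
The claim follows from $p\ge2q/3$ and $1+7\eta\le4D/(\eta q)$.
\end{proof}

\subsection{Small Neighborhoods}
In general $F_q$ can be much larger than $F_0$. If one sample point covers all of $A$ and no other point covers any of it, then $F_0=0$ while $F_q=qP(A)$. Small neighborhoods prevent this. The next lemma is an analogue of the tail bounds for read-$k$ families \citep{GLSS15}.

\begin{lemma}\label{lem:mult}{\bf [Multiplicative Concentration]}
Let $\beta>0$ and suppose that $P(B(x))\le\beta$ for all $x$. For fixed $q\in[0,1]$, each of the inequalities
\[
F_q\le2\E F_q+32\beta D,
\qquad
\E F_q\le2F_q+16\beta D
\]
holds with probability at least $1-e^{-D}$.
\end{lemma}
\begin{proof}
Both inequalities are trivial if $\beta>1/2$, so assume $\beta\le1/2$. Put
\[
v(x)=(1-q)P(B(x)),\qquad c_t(x)=\one_A(x)\,q^{\#\{i\le t:\,X_i\sim x\}}.
\]
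For a deterministic function $g$ with $|g|\le1$, we have $\beta^{-1}\int c_tg\,dP=\beta^{-1}\int c_{t-1}g\,dP-\xi$, where
\[
\xi=\frac{1-q}{\beta}\int_{B(X_t)}c_{t-1}g\,dP\in[-1,1].
\]
Let $\E_t$ denote expectation over $X_t$. Fubini's theorem gives $\E_t\xi=\beta^{-1}\int c_{t-1}vg\,dP$. The Cauchy--Schwarz inequality on $B(X_t)$ gives $\E_t\xi^2\le\beta^{-1}\int c_{t-1}vg^2\,dP$. Using $e^{-\xi}\le1-\xi+\xi^2$, we get
\begin{equation}\label{eq:step}
\E_t\exp\Big(\frac1\beta\int c_tg\,dP\Big)\le\exp\Big(\frac1\beta\int c_{t-1}\big((1-v)g+vg^2\big)\,dP\Big).
\end{equation}
Take $g_t=u_t-8u_t^2$, where $u_t=\pm(1-v)^{N-t}/16$ with a fixed sign. Since $v\le1/2$ and $|g_t|\le\frac32|u_t|$,
\[
g_{t-1}-(1-v)g_t=8v(1-v)u_t^2\ge vg_t^2.
\]
By (\ref{eq:step}), the process $\exp(\beta^{-1}\int c_tg_t\,dP)$ is a supermartingale. We have $g_0\le u_0$, and $g_N$ equals $1/32$ or $-3/32$ according to the sign. With (\ref{eq:meanF}), this gives
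\[
\E e^{F_q/(32\beta)}\le e^{\E F_q/(16\beta)},
\qquad
\E e^{-3F_q/(32\beta)}\le e^{-\E F_q/(16\beta)}.
\]
Markov's inequality finishes the proof.
\end{proof}

We next cut the neighborhood probabilities at a level of order $\ln(1/\nu)/N$, where $\nu$ is the scale of interest. \citet{K14} uses this threshold, together with the splitting of heavy atoms, for the discrete missing mass.

\begin{lemma}\label{lem:small}{\bf [Small Neighborhoods]}
Suppose that $N\ge D$ and $P(B(x))\le\beta$ for all $x$, where $\beta>0$. With probability at least $1-3e^{-D}$,
\[
\Gamma_A\lesssim\sqrt{ND\,\psi\big(F_0+\beta D+\psi(D/N)\big)}.
\]
\end{lemma}
\begin{proof}
Define the deterministic quantities
\[
\nu=\min\{1,\ \E F_0+\beta D+\psi(D/N)\},\quad L=\ln\frac e\nu,\quad q=\frac1{2L},\quad\eta=\sqrt{\frac{DL}{N\nu}}.
\]
Since $\nu\ge\psi(D/N)\ge D/N$, we have $DL/N\le\psi(D/N)\le\nu$. Hence $\eta\le1$.

We bound the integrand of (\ref{eq:meanF}), writing $w=P(B(x))$. If $w\ge2L/N$, it is at most $e^{-L}\le\nu$. If $w>1/2$, it is at most $(3/4)^N\le2/N\le2\nu$. In the remaining case it is at most
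\[
(1-w)^N(1+2qw)^N\le e^2(1-w)^N.
\]
Therefore $\E F_q\le e^2\E F_0+2\nu\lesssim\nu$.

The first inequality of Lemma \ref{lem:mult}, together with $F_q\le1$, now gives $F_q\lesssim\nu$. Lemma \ref{lem:extra} gives
\[
\Gamma_A\lesssim\eta N\nu+DL/\eta=2\sqrt{ND\psi(\nu)}.
\]
The second inequality of Lemma \ref{lem:mult}, applied to $F_0$, gives $\nu\lesssim F_0+\beta D+\psi(D/N)$. A union bound over these three events and (\ref{eq:psi}) complete the proof.
\end{proof}

\subsection{Removing Large Neighborhoods}
The following lemma reduces an arbitrary similarity to the previous case. Its greedy selection is in the spirit of the container argument of \citet{KW82}.

\begin{lemma}\label{lem:sparse}{\bf [Sparsification]}
Suppose that the law of $X$ has no atoms and that $N\ge D$. Put $b=\ln(eN/D)/N$. With probability at least $1-e^{-D}$, there is a measurable set $Q\subseteq U$ such that
\[
P(U\setminus Q)\le2Db
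\qquad\text{and}\qquad
P(B(x)\cap Q)\le b\ \text{ for all }x\in Q.
\]
\end{lemma}
\begin{proof}
Let $\alpha=D/N$, so that $\alpha\le Db$. Let $E$ be the set of tuples $(x_1,\dots,x_D)$ with $P(\bigcup_jB(x_j))\ge Db$. A tuple lies in $U^D$ only if the sample avoids $\bigcup_jB(x_j)$. By Fubini's theorem,
\[
\E\,P^{D}(E\cap U^D)\le e^{-NDb}=(\alpha/e)^D.
\]
So $P^D(E\cap U^D)<\alpha^D$ with probability at least $1-e^{-D}$. Fix a sample with this property. For $x_1,\dots,x_j\in U$, let $\pi(x_1,\dots,x_j)$ be the $P^{D-j}$-measure of the completions of this prefix to a tuple in $E\cap U^D$.

Starting from $Q_0=U$, we construct points $x_j\in U$ and decreasing sets $Q_j$ such that
\begin{equation}\label{eq:invariant}
\pi(x_1,\dots,x_j)<\alpha^{D-j},\qquad Q_{j-1}\setminus Q_j\subseteq B(x_j),\qquad P(Q_{j-1}\setminus Q_j)=b.
\end{equation}
The first condition holds for $j=0$. At stage $j<D$, let
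\[
H_j=\{x\in Q_j:P(B(x)\cap Q_j)>b\}.
\]
If $P(H_j)\le\alpha$, we stop and take $Q=Q_j\setminus H_j$. This set has the required properties, since $P(U\setminus Q)\le jb+\alpha$.

Otherwise, we use the inequality $\int_{H_j}\pi(x_1,\dots,x_j,x)\,dP(x)<\alpha^{D-j}$. It shows that some $x_{j+1}\in H_j$ satisfies $\pi(x_1,\dots,x_{j+1})<\alpha^{D-j-1}$. Because there are no atoms, $B(x_{j+1})\cap Q_j$ has a subset of probability exactly $b$. Removing it from $Q_j$ gives $Q_{j+1}$.

The construction must stop before stage $D$. At that stage, the first condition in (\ref{eq:invariant}) would say that $(x_1,\dots,x_D)\notin E$. The other two would say that $\bigcup_jB(x_j)$ contains $D$ disjoint sets of probability $b$, a contradiction.
\end{proof}

\section{Main Results}\label{sec:main}
Our first result is a VC inequality for unseen inputs.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. Let $\sim$ be any similarity, $P$ any distribution, and $\cH$ any class of VC dimension at most $d$, where $d\ge1$. For all $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
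\begin{equation}\label{eq:main}
\sup_{h\in\cH}|\ots(h)-\iso(h)|\le C\sqrt{\frac{(d+\ln(1/\delta))\ln(e/m)}{nm}},
\qquad m=\max\{M,\Phi/n\}.
\end{equation}
The right side is read as infinite when $m=0$.
\end{theorem}

The proof uses $\cH$ only through (\ref{eq:complexity}). The theorem therefore holds equally for any class of $[0,1]$-valued losses of complexity $O(d)$. Since the right side of (\ref{eq:main}) decreases in $m$, we obtain both an observable certificate and a learning guarantee.

\begin{corollary}\label{cor:learn}
Let $\hat h$ minimize $\iso$ over $\cH$. With probability at least $1-\delta$,
\begin{align*}
|\ots(h)-\iso(h)|&\le C\sqrt{\frac{(d+\ln(1/\delta))\ln(en/\Phi)}{\Phi}}\quad\text{for all }h\in\cH,\\
\exc(\hat h)&\le2C\sqrt{\frac{(d+\ln(1/\delta))\ln(e/M)}{nM}}.
\end{align*}
\end{corollary}

This learner has no tuning parameter. To state its optimality, put
\[
\rho(n,d,\mu,\delta)=\min\Big\{1,\ \sqrt{\frac{(d+\ln(1/\delta))\ln(e/\mu)}{n\mu}}\Big\}.
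\]
Let $\cH_d$ be the class of all classifiers on $\{1,\dots,d\}\times[0,1]$ that depend only on the first coordinate. Its VC dimension is $d$.

\begin{theorem}\label{thm:lower}
There are universal constants $c,\delta_0>0$ with the following property. Let $\sim$ be equality and let $\cH=\cH_d$. For all $n,d\ge1$, $\mu\in(0,1]$ and $\delta\in(0,\delta_0]$, and for every learner $\hat h$, some distribution $P$ satisfies
\[
\Prob\big(M\ge\mu\ \text{ and }\ \exc(\hat h)\ge c\,\rho(n,d,\mu,\delta)\big)>\delta.
\]
For $\mu\le1/8$, the labels can be taken deterministic and the law of $X$ can be revealed to the learner.
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $\epsilon^*$ be the infimum of the numbers $\epsilon$ with this property: for every similarity and every class of VC dimension at most $d$, some learner satisfies
\[
\sup_P\Prob\big(M\ge\mu\ \text{ and }\ \exc(\hat h)>\epsilon\big)\le\delta .
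\]
For $\delta\le\delta_0$ and all $n,d,\mu$, the value $\epsilon^*$ is within universal constant factors of $\rho(n,d,\mu,\delta)$.
\end{corollary}

The estimation problem in (\ref{eq:goal}) has the same minimax rate, because minimizing an estimate with uniform error $\epsilon$ gives excess error at most $2\epsilon$.

Our last result shows that repeated inputs cannot simply be given a smaller fixed weight. Let $\sim$ be equality and fix $\omega_1,\omega_2,\ldots\in[0,1]$. Consider the learner that minimizes the weighted training error, where an example has weight $\omega_j$ if its input occurs $j$ times. Ordinary empirical risk minimization has $\omega_j=1$, and deduplication has $\omega_j=1/j$.

\begin{theorem}\label{thm:weights}
Suppose that $\omega_j>0$ for some $j\ge2$. Then there are a constant $c_\omega>0$ and distributions $P_n$ under which $M\ge c_\omega$ and the weighted minimizer over $\cH_1$ has $\exc(\hat h)\ge c_\omega$ with probability tending to one.
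\end{theorem}

The proof of Theorem \ref{thm:weights} is in Appendix \ref{app:weights}.

\section{Proof for Upper Bounds}\label{sec:upper}
Let $\cF$ consist of the losses $\one\{h(x)\ne y\}$ for $h\in\cH$, together with the constant $1$. Its VC dimension is at most $d+1$. By Theorem \ref{thm:vc}, we can choose an integer $D\lesssim d+\ln(1/\delta)$ such that $\cF$ has complexity at most $D$ and $14e^{-D}\le\delta$. Put
\[
\gamma=D/n,\qquad\Gamma=\sup_{f\in\cF}|G(f)-nR(f)|.
\]
We first show that, with probability at least $1-14e^{-D}$,
\begin{equation}\label{eq:unnormalized}
\Gamma\lesssim n\Big(\sqrt{\gamma\psi(M)}+\psi(\gamma)\Big).
\end{equation}
Since $\Gamma\le n$, we may assume that $n\ge3D$. We may also assume that the law of $X$ has no atoms. To arrange this, split the atoms by appending to $X$ an independent uniform coordinate that both $\sim$ and $\cF$ ignore. This changes none of $G$, $R$ and $M$.

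Divide the sample into two fixed halves of sizes $n_1,n_2\ge n/3$. Write $G=G_1+G_2$ according to the half that contains the isolated example. Isolation still refers to the whole sample. By symmetry, it suffices to bound
\[
\Gamma^{(2)}=\sup_{f\in\cF}|G_2(f)-n_2R(f)|
\]
by the right side of (\ref{eq:unnormalized}), with failure probability at most $7e^{-D}$.

\paragraph{Discarding the exceptional set.}
Let $U_1$ be the region left unseen by the first half. Apply Lemma \ref{lem:sparse} to that half, with $b=\ln(en_1/D)/n_1$. Note that $Db\le3\psi(\gamma)$. Fix a first half for which the lemma succeeds, and fix a corresponding set $Q\subseteq U_1$. The event that we are bounding does not involve $Q$, so by Fubini's theorem no measurable choice of $Q$ is needed.

Let $s=P(Q)$. Let $N$ and $N'$ be the numbers of second-half inputs in $Q$ and in $U_1\setminus Q$, respectively. By Theorem \ref{thm:bernstein}, with probability at least $1-3e^{-D}$,
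\begin{equation}\label{eq:counts}
|N-n_2s|\le\sqrt{2n_2sD}+D,
\qquad
N'\le2n_2P(U_1\setminus Q)+2D\lesssim n\psi(\gamma).
\end{equation}
Assume that (\ref{eq:counts}) holds. Every isolated second-half input lies in $U_1$, and $U\subseteq U_1$. Therefore
\begin{equation}\label{eq:restrict}
\Gamma^{(2)}\le\sup_{f\in\cF}|G_2(f\one_Q)-n_2R(f\one_Q)|+N'+n_2P(U_1\setminus Q).
\end{equation}
The last two terms are $O(n\psi(\gamma))$. If $n_2s<16D$, the supremum is at most $N+n_2s\lesssim D\le n\psi(\gamma)$, and we are done. Otherwise (\ref{eq:counts}) implies
\begin{equation}\label{eq:N}
D\le n_2s/2\le N\le2n_2s,
\qquad
|N-n_2s|\le2\sqrt{n_2sD}.
\end{equation}

\paragraph{The conditional problem.}
Condition on which second-half inputs fall in $Q$, and on all second-half examples whose inputs fall outside $Q$. This determines $N$ and $N'$. It also determines the set $A$ of points in $Q$ that are similar to none of those outside inputs.

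The remaining $N$ examples are independent draws from $\widetilde P=P(\cdot\mid X\in Q)$. Regard them as a sample on the input space $Q$, and mark its quantities with a tilde. Every neighborhood in this space has $\widetilde P$-probability at most $\beta=b/s$.

No point of $Q$ is similar to a first-half input. Hence one of the $N$ examples is isolated in the whole sample exactly when its input lies in $A$ and it is isolated among the $N$. For the same reason, $U\cap Q=A\cap\widetilde U$. It follows that
\[
G_2(f\one_Q)=\widetilde G(f\one_A),
\qquad
R(f\one_Q)=s\widetilde R(f\one_A),
\qquad
s\widetilde F_0\le M.
\]
The supremum in (\ref{eq:restrict}) is therefore at most $\widetilde\Gamma_A+|N-n_2s|\widetilde F_0$. By (\ref{eq:N}) and $\widetilde F_0\le1$, the second term is at most
\[
2\sqrt{n_2Ds\widetilde F_0}\le2\sqrt{nDM}\le2n\sqrt{\gamma\psi(M)}.
\]

For the first term we use Lemma \ref{lem:small}, followed by (\ref{eq:N}) and (\ref{eq:psi}). With conditional probability at least $1-3e^{-D}$,
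\begin{align*}
\widetilde\Gamma_A^{\,2}
&\lesssim nD\,s\,\psi\big(\widetilde F_0+Db/s+\psi(D/N)\big)\\
&\le nD\,\psi\big(M+Db+\psi(sD/N)\big)\\
&\lesssim nD\big(\psi(M)+\psi(\psi(\gamma))\big).
\end{align*}
The last step uses $Db\le3\psi(\gamma)$ and $sD/N\le6\gamma$. Since $\psi(\gamma)\ge\gamma$,
\[
\gamma\,\psi(\psi(\gamma))\le\gamma\,\psi(\gamma)\ln(e/\gamma)=\psi(\gamma)^2.
\]
Thus $\widetilde\Gamma_A\lesssim n(\sqrt{\gamma\psi(M)}+\psi(\gamma))$. The failure probabilities for this half add up to $(1+3+3)e^{-D}$, which proves (\ref{eq:unnormalized}).

\paragraph{Normalization.}
Fix $h\in\cH$. Because $\cF$ contains the loss of $h$ and the constant $1$,
\[
|M\ots(h)-(\Phi/n)\iso(h)|\le\Gamma/n,
\qquad
|M-\Phi/n|\le\Gamma/n.
\]
Both errors lie in $[0,1]$, so these inequalities give $m\,|\ots(h)-\iso(h)|\le2\Gamma/n$.

Suppose that $m>0$ and let $\epsilon=\sqrt{\gamma\ln(e/m)/m}$. If $\epsilon\ge1$, then (\ref{eq:main}) is trivial. Otherwise $m>\gamma$. We then have $\sqrt{\gamma\psi(M)}/m\le\epsilon$ and, using $\ln y\le\sqrt y$,
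\[
\frac{\psi(\gamma)}m=\frac\gamma m\ln\frac em+\frac\gamma m\ln\frac m\gamma\le\epsilon^2+\sqrt{\frac\gamma m}\le2\epsilon.
\]
By (\ref{eq:unnormalized}), $|\ots(h)-\iso(h)|\lesssim\epsilon$ for all $h\in\cH$ simultaneously. This proves Theorem \ref{thm:upper}. \hfill$\blacksquare$

\section{Proof for Lower Bounds}\label{sec:lower}
The idea is that a uniform distribution with missing mass $\mu$ has atoms of probability about $\ln(1/\mu)/n$. It therefore leaves only about $n\mu/\ln(1/\mu)$ atoms unseen. Random labels on so few atoms favor some classifier in $\cH_d$ by chance, and the sample does not reveal which one. We first treat $\mu\le1/8$, and we assume that $\delta\le1/500$.

\paragraph{Choosing the support.}
Write $\theta_k=(1-1/k)^n$. Let $k$ be the least integer with $\theta_k\ge2\mu$ and $k\theta_k\ge800d$, and put $t=k\theta_k$. We claim that
\begin{equation}\label{eq:t}
t\lesssim\max\Big\{d,\ \frac{n\mu}{\ln(e/\mu)}\Big\}.
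\end{equation}
We have $k\ge800$. From $1\le k\theta_k\le ke^{-n/k}$ we get $n\le k\ln k$. Consequently,
\[
\frac{\theta_k}{\theta_{k-1}}=\Big(1+\frac1{k(k-2)}\Big)^n\le\exp\Big(\frac{\ln k}{k-2}\Big)\le2.
\]
By minimality of $k$, either $t\le3200d$ or $\theta_k\le4\mu$. In the second case we use $\ln(1/\theta_k)\le2n/k$ to obtain
\[
t\le\frac{2n\theta_k}{\ln(1/\theta_k)}\le\frac{8n\mu}{\ln(1/(4\mu))}\le\frac{40n\mu}{\ln(e/\mu)}.
\]
This proves (\ref{eq:t}).

Let $X$ be uniform on $k$ points, divided as evenly as possible among the $d$ cells $\{j\}\times[0,1]$. Let $T_j$ be the number of unseen support points in cell $j$, and let $T=\sum_jT_j$. Then $\E T=t$ and $\E T_j\ge t/(2d)\ge400$. The events that two given points are unseen are negatively correlated, since $(1-2/k)^n\le\theta_k^2$. Each of these counts therefore has variance at most its mean. Let $\mathcal E$ be the event $|T-t|\le t/2$. Chebyshev's inequality gives
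\begin{equation}\label{eq:cheb}
\Prob(\mathcal E)\ge1-\frac1{200},
\qquad
\Prob\Big(T_j\ge\frac t{4d}\Big)\ge0.99.
\end{equation}
On $\mathcal E$ we have $M=T/k\ge\theta_k/2\ge\mu$.

\paragraph{Choosing the labels.}
Encode labels and predictions by $\pm1$. Give each support point $x$ an independent uniform label $y_x$, fixed before the sample is drawn. Given the sample and the learner's randomness, the labels of the unseen points remain independent and uniform. Let $S_j$ be their sum in cell $j$. Whenever $T>0$,
\begin{equation}\label{eq:excess}
\exc(\hat h)=\frac{V-W}{2T},
\qquad\text{where}\quad V=\sum_{j=1}^d|S_j|,\quad W=\sum_{x\text{ unseen}}\hat h(x)y_x.
\end{equation}
A sum $S$ of $l\ge1$ independent uniform signs has $\E S^2=l$ and $\E S^4\le3l^2$. The H\"older and Paley--Zygmund inequalities, with the symmetry of $S$, give
\begin{equation}\label{eq:signs}
\E|S|\ge\sqrt{l/3},
\qquad
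\Prob(S\ge\sqrt l/2)\ge3/32>e^{-3}.
\end{equation}

\paragraph{Dependence on $d$.}
By (\ref{eq:cheb}) and (\ref{eq:signs}), $\E V\ge\sqrt{dt}/5$. Also, $\E V^2\le d\sum_j\E S_j^2=dt$. The Paley--Zygmund inequality gives $\Prob(V\ge\sqrt{dt}/10)\ge1/100$. The intersection of this event with $\mathcal E$ has probability at least $1/200$. Reversing all unseen labels preserves the intersection and changes the sign of $W$. Hence, by (\ref{eq:excess}),
\begin{equation}\label{eq:lowd}
\Prob\Big(M\ge\mu,\ \exc(\hat h)\ge\frac1{30}\sqrt{d/t}\Big)\ge\frac1{400}>\delta.
\end{equation}

\paragraph{Dependence on $\delta$.}
Condition on a sample in $\mathcal E$ and on the learner's randomness. Then $-W$ is a sum of $T$ independent uniform signs. Let
\[
u=\min\Big\{T,\ \Big\lfloor\frac13\ln\frac1{2\delta}\Big\rfloor\Big\}\ge1.
\]
Divide the signs into $u$ groups, each of size at least $T/(2u)$. Applying (\ref{eq:signs}) to every group shows that $-W\ge\sqrt{uT/8}$ with probability at least $e^{-3u}\ge2\delta$. Since $V\ge0$ and $T\le3t/2$, there is a universal $c'>0$ such that
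\begin{equation}\label{eq:lowdelta}
\Prob\Big(M\ge\mu,\ \exc(\hat h)\ge c'\min\big\{1,\sqrt{\ln(1/\delta)/t}\big\}\Big)\ge2\delta\,\Prob(\mathcal E)>\delta.
\end{equation}
By (\ref{eq:t}), the larger of the thresholds in (\ref{eq:lowd}) and (\ref{eq:lowdelta}) is at least a universal multiple of $\rho(n,d,\mu,\delta)$. The corresponding probability is an average over labelings, so it exceeds $\delta$ for some fixed labeling.

\paragraph{The case $\mu>1/8$.}
Here $\rho(n,d,\mu,\delta)\le5\rho(n,d,1,\delta)$. Let the second coordinate of $X$ be uniform and independent of the first coordinate and the label. Then $M=1$ and $\ots=\err$. Replacing the learner's output by its majority label in each cell at most doubles its excess error. The result is a randomized learner on $\{1,\dots,d\}$, to which Theorem \ref{thm:classical} applies. Taking $\delta_0=\min\{1/500,\delta_1\}$ completes the proof of Theorem \ref{thm:lower}. \hfill$\blacksquare$

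\section{Comparison of Bounds on Off-Training-Set Error}\label{sec:compare}
Suppose first that $\sim$ is equality and that the sample contains $n-r$ distinct inputs. \citet{RGMT05} bound $1-M$ by a quantity of order $\sqrt{(r\ln n+\ln(4/\delta))/n}$, and this quantity is added to the usual VC bound. Since $n-\Phi\le2r$, the training error differs from $\iso$ by at most $2r/n$. For $r\le n/4$, Theorem \ref{thm:upper} therefore bounds the distance between $\ots$ and the training error by
\[
O\Big(\sqrt{\frac{d+\ln(1/\delta)}{n}}\Big)+\frac{2r}{n}.
\]
If $\iso$ is used in place of the training error, the repetition term disappears.

The difference is much larger when $M$ is not close to one. Any bound that passes through $|\ots-\err|\le1-M$ then stays bounded away from zero. An additive Good--Turing bound of order $n^{-1/2}$ gives a conditional error of order $1/(M\sqrt n)$, even for a single classifier, so it requires $M\gg n^{-1/2}$. For fixed $d$ and $\delta\le\delta_0$, Corollary \ref{cor:minimax} locates the true threshold:
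\[
\epsilon^*\to0\quad\text{if and only if}\quad \frac{n\mu}{\ln n}\to\infty .
\]
For example, if $M$ has order $n^{-a}$ with $0<a<1$, our bound has order $\sqrt{d\ln n/n^{1-a}}$. The additive bound is vacuous for every $a\ge1/2$.

The logarithm is not always paid. In the realizable case, the learner of \citet{H16} has $\err(\hat h)\lesssim(d+\ln(1/\delta))/n$ with probability $1-\delta$, and one can simply use $\ots\le\err/M$. In the agnostic case, (\ref{eq:average}) and (\ref{eq:symm}) with $q=1/2$ and $A=\cX$ give $\E\Gamma\lesssim\sqrt{d(1+n\E F_{1/2})}$. Here $\E F_{1/2}$ is the expected missing mass after each example is deleted with probability $1/2$. This bound has no logarithm when halving the sample raises the expected missing mass by only a constant factor.

\section{Future Work}\label{sec:future}
We have not optimized the constant in Theorem \ref{thm:upper}, and a numerically useful certificate would require doing so. Our lower bound is a worst case over classes of a given VC dimension, so particular pairs of a class and a similarity may allow faster rates. The proof uses symmetry of the relation, and we do not know whether the same rate holds without it. Finally, a union bound allows the similarity to be chosen from a finite list after seeing the data. It would be useful to have a bound that holds for all radii of a metric at once.

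\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:weights}}\label{app:weights}
Let $\Omega=\sum_{j\ge1}\omega_j/(j-1)!$, so that $\Omega>\omega_1$. Choose $\kappa>1$ with $\kappa\omega_1<\Omega$, and let $\alpha\in(0,1)$ solve $\alpha=\kappa(1-\alpha)/e$. Under $P_n$, mass $\alpha$ is spread without atoms and has label $0$. The remaining mass is uniform on $\lceil(1-\alpha)n\rceil$ atoms and has label $1$. In particular, $M\ge\alpha$.

The count of each atom is asymptotically Poisson with mean one. Hence the unseen mass of the atoms tends to $(1-\alpha)/e$. For each fixed $j$, the fraction of examples lying at an atom drawn exactly $j$ times tends to $(1-\alpha)/(e\,(j-1)!)$. These limits hold in probability, because the means converge and replacing one example changes each quantity by $O(j/n)$. The limits of the fractions sum to $1-\alpha$, which is also the limit of the sum of the fractions. We may therefore pass to the limit in sums with bounded weights.

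After division by $n$, the weighted training error of the constant $0$ tends to $(1-\alpha)\Omega/e$. That of the constant $1$ tends to $\alpha\omega_1=(1-\alpha)\kappa\omega_1/e$, which is smaller. So the learner returns $1$ with probability tending to one. On the other hand, $\ots(1)\to\kappa/(1+\kappa)$ and $\ots(0)\to1/(1+\kappa)$. The excess error tends to $(\kappa-1)/(\kappa+1)>0$. \hfill$\blacksquare$

\section{Standard Inequalities}\label{app:standard}

\begin{theorem}\label{thm:bernstein}{\bf [Bernstein]}
Let $N$ be binomial with mean $a$, and let $D>0$. Each of $N-a$ and $a-N$ exceeds $\sqrt{2aD}+D$ with probability at most $e^{-D}$ \citep[Section 2.8]{BLM13}.
\end{theorem}

\begin{theorem}\label{thm:bousquet}{\bf [Bousquet]}
Let $Z_1,\dots,Z_k$ be independent and identically distributed. Let $\mathcal G$ be a countable class of functions with $\E g(Z_1)=0$, $|g|\le1$ and $\E g(Z_1)^2\le\sigma^2$. Then $T=\sup_{g\in\mathcal G}\sum_ig(Z_i)$ satisfies, for all $\lambda\ge0$,
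\[
\ln\E e^{\lambda(T-\E T)}\le(k\sigma^2+2\E T)(e^\lambda-\lambda-1)
\]
\citep[Theorem 12.5]{BLM13}.
\end{theorem}

\begin{theorem}\label{thm:vc}{\bf [Dudley, Haussler]}
A countable class of $\{0,1\}$-valued functions of VC dimension at most $d$, where $d\ge1$, satisfies (\ref{eq:complexity}) with some $D\lesssim d$.
\end{theorem}
This is the chaining bound combined with the covering bound for VC classes \citep[Corollary 2.2.8 and Theorem 2.6.4]{VW96}. The covering bound is applied to the probability measure that gives $z_i$ weight proportional to $a_i^2$.

\begin{theorem}\label{thm:classical}{\bf [Agnostic Lower Bound]}
There are universal constants $c_1,\delta_1>0$ with the following property. For all $n,d\ge1$, all $\delta\in(0,\delta_1]$ and every learner on $\{1,\dots,d\}$, some distribution satisfies
\[
\Prob\Big(\err(\hat h)-\min_h\err(h)\ge c_1\min\big\{1,\sqrt{(d+\ln(1/\delta))/n}\big\}\Big)>\delta,
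\]
where the minimum over $h$ ranges over all $2^d$ classifiers.
\end{theorem}
See \citet[Chapter 5]{AB99} or \citet[Section 28.2]{SB14}. The proofs average over a prior on distributions, so they cover randomized learners.

\end{document}
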